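\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,latexsym}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\vc}{\mathrm{VC}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\qed}{\hfill $\Box$\medskip}
\newcommand{\dia}{\hfill $\diamond$}

\begin{document}

\title{Lower Bounds on the VC-Dimension of\\
Polynomial Networks with Prescribed Monomials,\\
and When They Are Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study classifiers that threshold a polynomial in $k$ weights whose monomials
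lie in a prescribed finite set $A$. The method of Rojas and Vidyasagar
\cite{RV} bounds their VC-dimension by $2kh+O(k)$, where $2^{kh}$ is the
normalized volume of the Newton polytope. We prove a lower bound for every $A$,
in terms of the number of $k$-tuples of monomials that can dominate
simultaneously. For classification with a fixed relative margin, we prove an
upper bound with the same leading term. With no margin assumption, the largest
VC-dimension is $kh+O(k\lg(h+2))$, provided that $A$ contains the constant and
linear monomials and is closed under division, or carries a regular unimodular
triangulation, or is the set of lattice points of a polytope containing a
translate of $[0,3]^k$. The first case covers polynomial networks of
unrestricted width on any acyclic graph, with shared weights allowed.
\end{abstract}

\section{Introduction}\label{sec:1}

We consider neural networks whose output is the sign of a polynomial in the
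weights $w_1,\ldots,w_k$. Goldberg and Jerrum \cite{GJ} bounded the
VC-dimension of such a network by means of the degree of this polynomial. Rojas
and Vidyasagar \cite{RV} observed that one can do better by looking at the set
$A$ of monomials that occur. If $V$ is the Newton polytope of $A$, enlarged to
contain the standard simplex, then their argument bounds the VC-dimension by
\begin{equation}\label{eq:RV}
2\lg\vol_k(V)+2k\lg(4e).
\end{equation}
For a layered network they enclose $V$ in a product of simplices, and the
saving over \cite{GJ} takes the form of a relative entropy.

In this note we ask for the best bound that can be deduced from a knowledge of
$A$. This calls for a lower bound for {\em each\/} set of monomials, including
sets with no product structure or symmetry. We give one in terms of a
combinatorial quantity $M(A)$, which counts the ways in which $k$ polynomials
can each be dominated by a single term at a common point.

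The lower bound has the leading term $\lg M(A)$, and it is sharp in two senses.
First, suppose the labels must survive a fixed relative error in the
coefficients. Then $\lg M(A)$ is the correct leading term for every $A$.
Second, for three broad classes of sets we show that $M(A)\ge3^{-k}\vol_k(V)$.
For each set in these classes, and with no margin assumption, the correct
leading term is $\lg\vol_k(V)$. Thus the factor $2$ in (\ref{eq:RV}) can be
lowered to $1+o(1)$ and no further. Here ``leading term'' refers to the regime
in which that term is large compared with $k$; the inequalities themselves are
explicit and hold for all values of the parameters. Outside the three classes,
the logarithm of the volume can exceed the VC-dimension by an arbitrary factor.

One of the classes contains the monomial sets of polynomial networks on
arbitrary acyclic graphs, when degrees are prescribed and widths are not. For
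graded graphs without shared weights, the answer consists of the relative
entropy expression of \cite{RV} and one further term, the K\"orner entropy of a
graph.

The main results are Theorems \ref{thm:all} and \ref{thm:vol} in Section
\ref{sec:4}. Their geometric ingredients are in Section \ref{sec:3}, and
networks are treated in Section \ref{sec:5}. We begin with the definitions and
with what was known.

\section{Known Results}\label{sec:2}

Throughout, $\lg$ is the logarithm to base $2$, $\N=\{0,1,\ldots\}$, and
$A\subset\N^k$ is finite and nonempty. A polynomial
$f(\w)=\sum_{a\in A}c_a\w^a$ with real coefficients is {\em supported in\/}
$A$, and we write $\|f\|_{\w}:=\sum_a|c_a\w^a|$.

\begin{definition}\label{def:vc}
For $0\le\gamma<1$, let $\vc_\gamma(A)$ be the largest $n$ for which there are
polynomials $f_1,\ldots,f_n$ supported in $A$ with the following property. For
every $\sigma\in\{\pm1\}^n$, some $\w\in\R^k$ satisfies
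\begin{equation}\label{eq:margin}
\sigma_jf_j(\w)>\gamma\,\|f_j\|_{\w},\qquad j=1,\ldots,n.
\end{equation}
We call $\gamma$ the {\bf relative margin}, and we put $\vc(A):=\vc_0(A)$. \dia
\end{definition}

Condition (\ref{eq:margin}) says that the sign of $f_j(\w)$ remains $\sigma_j$
when each coefficient suffers a relative error of at most $\gamma$. A linear
relation among the $f_j$ would exclude a sign pattern, so
$\vc_\gamma(A)\le\vc(A)\le|A|$.

Suppose a network accepts the input $\x$ when $y(\w,\x)\ge0$, where
$y(\cdot,\x)$ is supported in $A$ for every $\x$. If $A$ contains the origin
$\bO$, then $\vc(A)$ is the largest VC-dimension that such a network can have.
Indeed, if $\x_1,\ldots,\x_n$ are shattered, we may take
$f_j=y(\cdot,\x_j)+\epsilon$ with $\epsilon>0$ small. Conversely, given the
$f_j$, the network $y=\sum_jx_jf_j(\w)$ shatters the standard basis of $\R^n$.

Call $A$ {\em admissible\/} if it contains $\bO$ and the standard basis vectors
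$\eb_1,\ldots,\eb_k$. This is the convention of \cite{RV}, and it gives
$\vc_\gamma(A)\ge k$ by the choice $f_j=w_j$. For admissible $A$ we put
\[
V:=\conv(A),\qquad h:=\frac1k\lg\vol_k(V)\ \ge0,
\]
where $\vol_k$ is $k!$ times Lebesgue measure. The known upper bound rests on
two results. The first is from \cite[Main Theorem 1.1]{Rojas}, and the second
is due to Warren \cite{Warren}; see also \cite[Lemma 7.9]{AB}.

\begin{theorem}\label{thm:Rojas}
If $A$ is admissible, then the set of common real zeros of finitely many
polynomials supported in $A$ has at most $2^k\vol_k(V)$ connected components.
\end{theorem}

\begin{theorem}\label{thm:Warren}
Let $f_1,\ldots,f_n$ be polynomials on $\R^k$. For $J\subseteq\{1,\ldots,n\}$
let $Z_J$ be the zero set of $(f_j)_{j\in J}$, with $Z_\emptyset=\R^k$. If zero
is a regular value of each of these maps, then the number of components of
$\{f_1\cdots f_n\ne0\}$ is at most the sum over $J$ of the numbers of
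components of $Z_J$.
\end{theorem}

The next lemma is the argument of Karpinski and Macintyre \cite{KM} that
underlies (\ref{eq:RV}). We only solve the final inequality with more care.

\begin{lemma}\label{lem:upper}
If $A$ is admissible, then $\vc(A)\le k\,(h+\lg(h+2)+5)$.
\end{lemma}

\noindent{\bf Proof:}
Let $f_1,\ldots,f_n$ realize all strict sign patterns, with $\xi:=n/k\ge1$. By
Sard's theorem, a small change of the constant terms secures the hypothesis of
Theorem \ref{thm:Warren} and keeps all the patterns. Then $Z_J$ is empty for
$|J|>k$, so
\[
2^n\le\sum_{r=0}^k\binom nr\,2^k\vol_k(V)\le(2e\xi)^k\,2^{kh}.
\]
Thus $\xi-\lg(2e\xi)\le h$. The left side increases for $\xi\ge2$. It exceeds
$h$ at $\xi_0=h+\lg(h+2)+5$, because $\xi_0\le3(h+2)$ and $6e<2^5$. \qed

Earlier lower bounds concern particular families. Goldberg and Jerrum \cite{GJ}
give examples showing that their bound in terms of the degree has the right
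order. Koiran and Sontag \cite{KS} and Bartlett, Harvey, Liaw and Mehrabian
\cite{BHLM} construct deep networks of large VC-dimension. Khavari and
Rabusseau \cite{KR} treat several multilinear models, most of them to within a
logarithmic factor. We do not know of a published lower bound that matches
(\ref{eq:RV}) over a general class of Newton polytopes.

\section{Bounds on the Number of Leading Tuples}\label{sec:3}

A {\em lifting\/} of $A$ is a function $\nu:A\to\R\cup\{-\infty\}$ that is not
identically $-\infty$. We say that $a$ {\em leads\/} for $\nu$ at
$\theta\in\R^k$ if it is the unique maximizer of $\nu(a)+a\cdot\theta$ over
$A$. The set of $\theta$ at which a given $a$ leads is convex.

\begin{definition}\label{def:M}
A {\bf leading tuple} of the liftings $\nu_1,\ldots,\nu_q$ is a tuple
$(a_1,\ldots,a_q)$ such that, at some common point $\theta$, each $a_i$ leads
for $\nu_i$. Let $M(A)$ be the largest number of leading tuples of $k$ liftings
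of $A$, and put $\mu:=\frac1k\lg M(A)$. \dia
\end{definition}

Leading tuples correspond to the vertices of a regular mixed subdivision, as in
Sturmfels' extension of Viro's patchworking \cite{Sturmfels}. They also index
the linear regions of a layer of maxout units \cite{MRZ}.

Our first lemma explains why $k$ liftings are enough. Its proof is the standard
one for the fractional Helly theorem \cite[Chapter 8]{Matousek}.

\begin{lemma}\label{lem:helly}
Any $q\ge k$ liftings of $A$ have at most $\binom qkM(A)$ leading tuples.
\end{lemma}

\noindent{\bf Proof:}
Choose one witness $\theta$ for each leading tuple. Let $K_{i,a}$ be the convex
hull of the witnesses at which $a$ leads for $\nu_i$. These sets are compact,
and $a$ leads for $\nu_i$ throughout $K_{i,a}$.

Given a leading tuple $(a_1,\ldots,a_q)$, let $p$ be the unique point of least
Euclidean norm in $\bigcap_iK_{i,a_i}$. The sets $K_{i,a_i}$ and the open ball
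$\{|\theta|<|p|\}$ have no common point. By Helly's theorem, the same holds for
some $k+1$ of these sets, and the ball must be among them. Hence there is a set
$I$ of $k$ indices such that $p$ is the point of least norm in
$\bigcap_{i\in I}K_{i,a_i}$. The set $I$ and the leading tuple $(a_i)_{i\in I}$
determine $p$, and $p$ determines the whole tuple. \qed

Next we compare $M(A)$ with the volume. We call $A$ {\em down-closed\/} if
$a\in A$, $b\in\N^k$ and $b\le a$ coordinatewise imply $b\in A$. In other
words, the set of monomials is closed under division. A triangulation of $V$
with vertices in $A$ is {\em unimodular\/} if each $k$-simplex has $\vol_k=1$.
It is {\em regular\/} if, for some lifting $\nu$, the vertex sets of its
simplices of all dimensions are exactly the sets of maximizers of
$\nu(a)+a\cdot\theta$ as $\theta$ varies. Finally, put
\begin{equation}\label{eq:eta}
\eta:=\max_{\lambda\in V}\ \frac1k\sum_{j=1}^k\lg(k\lambda_j).
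\end{equation}

\begin{theorem}\label{thm:M}
Let $A$ be admissible, and suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $A$ is down-closed.
\item[(b)] $V$ has a regular unimodular triangulation with vertices in $A$.
\item[(c)] $A=V\cap\Z^k$, and $V$ contains a translate of $[0,3]^k$.
\end{enumerate}
Then $M(A)\ge3^{-k}\vol_k(V)$. In case (a) we have, more precisely,
$h\le\eta\le\mu+\lg e$.
\end{theorem}

\noindent{\bf Remark} In (a), the set $A$ may omit most of the lattice points
of $V$. Since $3k$ times the standard simplex contains $[0,3]^k$, case (c)
applies to the lattice points of the $t$-th dilate of {\em any\/} admissible
Newton polytope, for every integer $t\ge3k$. $\diamond$
\medskip

\noindent{\bf Proof of Theorem \ref{thm:M}:}
(a) Let $\lambda$ attain the maximum in (\ref{eq:eta}); its coordinates are
positive. Differentiating in the direction of any $z\in V$ gives
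$\sum_jz_j/\lambda_j\le k$. So $V$ lies in the simplex with vertices $\bO$ and
$k\lambda_j\eb_j$, which proves $h\le\eta$. This step is classical; compare
Kahn and Kim \cite{KK}.

Write $\lambda$ as the mean of a probability distribution on $A$, and draw the
rows $a_1,\ldots,a_k$ of a matrix $(a_{ij})$ independently from it. The
expected permanent is $k!\prod_j\lambda_j$. The permanent of a nonnegative
matrix is at most the product of its column sums. Therefore, with
$b_{ij}:=a_{1j}+\cdots+a_{ij}$ and $b_{0j}:=0$, some choice of rows satisfies
\[
\prod_{j=1}^kb_{kj}\ \ge\ k!\prod_{j=1}^k\lambda_j\ \ge\ e^{-k}2^{k\eta}.
\]
The integer box $\{z:\bO\le z\le a_i\}$ lies in $A$. On this box define
\[
\nu_i(z):=-\sum_{j=1}^k\sum_{t=1}^{z_j}(b_{i-1,j}+t),
\]
and let $\nu_i=-\infty$ elsewhere. Take integers $0\le m_j\le b_{kj}$ and put
$\theta_j=m_j+\frac12$. Then
$\nu_i(z)+z\cdot\theta=\sum_j\sum_{t=1}^{z_j}(\theta_j-b_{i-1,j}-t)$ has a
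unique maximizer. Its $j$-th coordinate is the number of integers in
$(b_{i-1,j},b_{ij}]$ that do not exceed $m_j$. The $k$ leaders thus add up to
$(m_1,\ldots,m_k)$, so different choices of the $m_j$ give different tuples.
Hence
\begin{equation}\label{eq:box}
M(A)\ \ge\ \prod_{j=1}^k(1+b_{kj}).
\end{equation}
This gives $\eta\le\mu+\lg e$, and so $M(A)\ge e^{-k}\vol_k(V)$.

(b) Each $(k-1)$-simplex lies in at most two $k$-simplices. So the
triangulation has at least $\frac{k+1}2\vol_k(V)\ge\vol_k(V)$ simplices of
dimension $k-1$. We turn each of them into a leading tuple.

Let $\nu$ induce the triangulation, fix an injection $r:A\to\R$, and put
$\nu_i:=\nu+\epsilon\,i\,r$ for $i=1,\ldots,k$. Let $a_1,\ldots,a_k$ be the
vertices of a $(k-1)$-simplex, in increasing order of $r$. They are the
maximizers for $\nu$ at some $\theta$. By affine independence there is a
$\delta\in\R^k$ with
\[
(a_{t+1}-a_t)\cdot\delta=-(t+\tfrac12)\,\bigl(r(a_{t+1})-r(a_t)\bigr),
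\qquad1\le t<k.
\]
For $\nu_i$ at $\theta+\epsilon\delta$, the value of $a_{t+1}$ minus the value
of $a_t$ is $\epsilon(i-t-\frac12)(r(a_{t+1})-r(a_t))$. This is positive for
$t<i$ and negative for $t\ge i$. So $a_i$ beats the other vertices of the
simplex, and for small $\epsilon>0$ it also beats the rest of $A$. One
$\epsilon$ serves for all of the finitely many simplices. Hence
$M(A)\ge\vol_k(V)$.

(c) By convexity, $V=\frac13V+\frac23V$. So there is a translate $R$ of
$\frac13V$ with $R+[-1,1]^k\subseteq V$. Let $\one=(1,\ldots,1)$ and
\[
\nu_i(a):=-\tfrac12\Bigl|a+\bigl(\tfrac12-\tfrac{i-1}k\bigr)\one\Bigr|^2,
\qquad i=1,\ldots,k.
\]
Take $\theta\in R$ such that no $k\theta_j$ is an integer. Completing the
square shows that the unique maximizer of $\nu_i(a)+a\cdot\theta$ over all of
$\Z^k$ is $\lfloor\theta+\frac{i-1}k\one\rfloor$. This point lies in
$\theta+[-1,1]^k$, hence in $A$, so it leads. By Hermite's identity the $k$
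leaders add up to $\lfloor k\theta\rfloor$. The number of values taken by
$\lfloor k\theta\rfloor$ is at least the Lebesgue measure of $kR$, which is
$(k/3)^k\vol_k(V)/k!\ge3^{-k}\vol_k(V)$. \qed

\section{Matching Bounds on the VC-Dimension}\label{sec:4}

We can now state the two main results. The first places no condition on $A$,
but its upper bound requires a margin.

\begin{theorem}\label{thm:all}
Let $A\subset\N^k$ be finite and nonempty. For $0\le\gamma<1$,
\begin{equation}\label{eq:lower}
\vc_\gamma(A)\ \ge\ k\,\bigl(\mu-2\lg(\mu+2)-5\bigr).
\end{equation}
For $0<\gamma<1$, with $\mu_\gamma:=\mu+2\lg(1/\gamma)$,
\begin{equation}\label{eq:upper}
\vc_\gamma(A)\ \le\ k\,\bigl(\mu_\gamma+3\lg(\mu_\gamma+2)+17\bigr).
\end{equation}
\end{theorem}

The second places a condition on $A$, and it includes the ordinary
VC-dimension, $\gamma=0$.

\begin{theorem}\label{thm:vol}
Let $A$ be admissible and satisfy (a), (b) or (c) of Theorem \ref{thm:M}. Then
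for $0\le\gamma<1$,
\begin{equation}\label{eq:two}
k\,\bigl(h-2\lg(h+2)-7\bigr)\ \le\ \vc_\gamma(A)\ \le\
k\,\bigl(h+\lg(h+2)+5\bigr).
\end{equation}
In particular, $\vc(A)$ is within absolute constant factors of
$k+\lg\vol_k(V)$, and $\vc(A)/\lg\vol_k(V)\to1$ as $h\to\infty$, uniformly in
$k$ and $A$. In case (a), (\ref{eq:two}) also holds with $\eta$ in place of
$h$.
\end{theorem}

\noindent{\bf Remark 1} Theorem \ref{thm:vol} needs some hypothesis, even when
$A$ contains every lattice point of $V$. A variant of Reeve's tetrahedron shows
this. For $A=\{\bO,\eb_1,\eb_2,\eb_3,(1,1,m)\}$ with $m\ge1$ we have
$\vol_3(V)=m+2$. A lattice point of $V$ has first coordinate $0$ or $1$. It
therefore lies in the triangle $\conv(\bO,\eb_2,\eb_3)$ or on the primitive
segment from $\eb_1$ to $(1,1,m)$. Thus $A=V\cap\Z^3$ and $\vc(A)\le5$, while
(\ref{eq:RV}) tends to infinity with $m$. $\diamond$
\medskip

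\noindent{\bf Remark 2} Unlike the volume, $M(A)$ is bounded independently of
the degrees. If $(a_i)$ and $(a_i')$ are distinct leading tuples with witnesses
$\theta$ and $\theta'$, then adding the defining inequalities gives
$(\sum a_i-\sum a_i')\cdot(\theta-\theta')>0$. So distinct leading tuples have
distinct sums, and $M(A)\le\binom{|A|+k-1}k$. For $|A|=dk+1$ this gives
$\mu\le\lg(e(d+1))$. On the other hand, the set
\[
A_d:=\{t\eb_j:\ 0\le t\le d,\ 1\le j\le k\}
\]
has $\mu\ge\lg(d+1)$, by (\ref{eq:box}) with $a_i=d\eb_i$. Hence, for fixed
$\gamma>0$ and $d\to\infty$, the largest value of $\vc_\gamma$ over all sets of
$dk+1$ monomials is $(1+o(1))\,k\lg d$. Degree-free bounds of a related kind
are known for the expected number of real zeros of random sparse systems
\cite{BET}. $\diamond$
\medskip

\noindent{\bf Remark 3} An error term of order $k\lg(h+2)$ cannot be avoided in
Theorem \ref{thm:vol}. The $2^b$ binary words of length $b$ can be listed so
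that each bit changes at most $d:=\lfloor2^b/b\rfloor+2$ times \cite{BS}. So
$b$ univariate polynomials of degree at most $d$ can realize all sign patterns.
Using each variable in this way gives $\vc(A_d)\ge kb=k(h+\lg h+O(1))$, since
$h=\lg d$. $\diamond$
\medskip

The lower bound has to convert an arbitrary set of tuples into a full cube of
sign vectors, with each sign depending on one entry of the tuple. The next
lemma does so. It combines two familiar devices, passage to a nearly uniform
subset (compare \cite{ANSTV}) and random binning in the manner of Slepian--Wolf
coding \cite{SW}.

\begin{lemma}\label{lem:hash}
Let $X$ be finite, and let $S\subseteq X^k$ have $2^{k\mu}\ge1$ elements. There
are integers $n_i\ge0$ and maps $\chi_i:X\to\{\pm1\}^{n_i}$ such that
$(a_1,\ldots,a_k)\mapsto(\chi_1(a_1),\ldots,\chi_k(a_k))$ sends $S$ onto
$\{\pm1\}^{n_1+\cdots+n_k}$, and
\[
n_1+\cdots+n_k\ \ge\ k\,\bigl(\mu-2\lg(\mu+2)-5\bigr).
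\]
\end{lemma}

\noindent{\bf Proof:}
Put $\rho:=(\mu+1)/(\mu+2)$ and $S_k:=S$. For $i=k,\ldots,1$ we construct
$\chi_i$ and a nonempty set $S_{i-1}\subseteq X^{i-1}$ from $S_i\subseteq X^i$.

The {\em fibre\/} of a prefix $p\in X^{i-1}$ is $\{a:(p,a)\in S_i\}$. Say that
$p$ has type $t\in\N$ if the size of its fibre lies in $[2^t,2^{t+1})$. Since
$\sum_t(1-\rho)\rho^t=1$, there is a type $t=t_i$ whose prefixes account for at
least $(1-\rho)\rho^t|S_i|$ elements of $S_i$. Let
$n_i:=\lfloor t-\lg(t+1)\rfloor\ge0$, and choose the values of $\chi_i$
independently and uniformly. The probability that $\chi_i$ fails to map a given
fibre of type $t$ onto $\{\pm1\}^{n_i}$ is at most
\[
2^{n_i}\exp(-2^{t-n_i})\le2^te^{-t-1}<\tfrac12 .
\]
Fix a $\chi_i$ that succeeds for at least half of the prefixes of type $t$, and
let $S_{i-1}$ consist of the prefixes of type $t$ for which it succeeds. Then
\begin{equation}\label{eq:step}
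(1-\rho)\,\rho^{t_i}\,2^{-t_i-2}\,|S_i|\ \le\ |S_{i-1}|\ \le\ 2^{-t_i}|S_i|.
\end{equation}

Every element of $S_{i-1}$ extends to an element of $S_i$ with any prescribed
value of $\chi_i$. Starting from $S_0$, which consists of the empty prefix, we
obtain the claimed surjectivity.

Now multiply (\ref{eq:step}) over $i$. The right inequalities give
$\sum t_i\le k\mu$. The left ones then give
\[
k\mu\le\sum_it_i+2k+k\lg(\mu+2)+k\mu\lg(1/\rho)
\le\sum_it_i+k\lg(\mu+2)+4k,
\]
because $\mu\lg(1/\rho)\le\lg e<2$. Finally, $n_i\ge t_i-\lg(t_i+1)-1$, and
$\sum\lg(t_i+1)\le k\lg(\mu+1)$ by concavity. The bound follows. \qed

\noindent{\bf Proof of Theorem \ref{thm:all}:}
We begin with (\ref{eq:lower}). Take liftings $\nu_1,\ldots,\nu_k$ with $M(A)$
leading tuples, and apply Lemma \ref{lem:hash} to the set $S\subseteq A^k$ of
these tuples. Write $\chi_{ij}$ for the $j$-th coordinate of $\chi_i$. As in
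patchworking, we introduce a large parameter $\tau>0$ and put
\[
f_{ij}(\w):=\sum_{a\in A}\chi_{ij}(a)\,e^{\tau\nu_i(a)}\,\w^a,
\qquad1\le i\le k,\quad1\le j\le n_i.
\]
Let $(a_1,\ldots,a_k)\in S$ have the witness $\theta$, and let
$\w=(e^{\tau\theta_1},\ldots,e^{\tau\theta_k})$. The term of $f_{ij}$ indexed
by $a$ has absolute value $e^{\tau(\nu_i(a)+a\cdot\theta)}$. Therefore
\[
f_{ij}(\w)/\|f_{ij}\|_{\w}\longrightarrow\chi_{ij}(a_i)
\qquad\text{as }\tau\to\infty.
\]
Since $S$ is finite, a single large $\tau$ realizes every vector
$(\chi_1(a_1),\ldots,\chi_k(a_k))$ with relative margin $\gamma$. By the lemma,
these are all the sign vectors. This proves (\ref{eq:lower}).

For (\ref{eq:upper}), we show that a sign which holds with a margin can usually
be read off from the leaders of a few random liftings. The idea of replacing a
weighted vote by a small sample comes from the analysis of boosting
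\cite{SFBL}. We draw the samples by the Gumbel-max method (see \cite{HJ}),
which couples them for all $\w$ at once and so allows the use of Lemma
\ref{lem:helly}.

Let $f_j=\sum_ac_{ja}\w^a$, $1\le j\le n$, be as in Definition \ref{def:vc}. We
may assume $\xi:=n/k\ge1$. Condition (\ref{eq:margin}) is open, so each
$\sigma$ has a witness $\w_\sigma$ with no zero coordinate. Some open orthant
contains the witnesses of a set $\Sigma$ of at least $2^{n-k}$ sign vectors.
After changing the signs of variables, it is the positive orthant. Let
$\theta_\sigma$ be the coordinatewise natural logarithm of $\w_\sigma$. Put
\[
s:=\lceil2\gamma^{-2}\ln(2\xi)\rceil\ \le\ 3\xi\gamma^{-2},
\]
and define $ns$ random liftings
\[
\nu_{jt}(a):=\ln\bigl(|c_{ja}|/E_{jta}\bigr),\qquad1\le j\le n,\quad1\le t\le s,
\]
where the $E_{jta}$ are independent exponential variables of mean $1$.

Fix $\sigma\in\Sigma$. The leader for $\nu_{jt}$ at $\theta_\sigma$ is the
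index $a$ that minimizes $E_{jta}/(|c_{ja}|\w_\sigma^a)$. It is almost surely
unique, and it equals $a$ with probability
$|c_{ja}|\w_\sigma^a/\|f_j\|_{\w_\sigma}$. Let the leader $a$ cast the vote
$\mathrm{sign}(c_{ja})$. The mean of this vote is
$f_j(\w_\sigma)/\|f_j\|_{\w_\sigma}$, which has the sign $\sigma_j$ and
absolute value greater than $\gamma$. Let $\hat\sigma_j$ be the majority of the
$s$ votes for $f_j$, with ties resolved as $+1$. Hoeffding's inequality gives
\[
\Pr(\hat\sigma_j\ne\sigma_j)\le e^{-s\gamma^2/2}\le\frac1{2\xi}.
\]
So the expected Hamming distance between $\hat\sigma$ and $\sigma$ is at most
$k/2$, and the distance is at most $k$ with probability at least $\frac12$.

We can therefore fix the liftings so that all these leaders exist and the
distance is at most $k$ for at least half of the $\sigma\in\Sigma$. The vector
$\hat\sigma$ depends only on the leading tuple at $\theta_\sigma$. By Lemma
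\ref{lem:helly} it takes at most $\binom{ns}kM(A)\le(e\xi s)^kM(A)$ values. A
Hamming ball of radius $k$ has at most $(e\xi)^k$ points. Hence
\[
2^{n-k-1}\ \le\ (e^2\xi^2s)^kM(A)\ \le\ (3e^2\xi^3)^k\,2^{k\mu_\gamma},
\]
and so $\xi-3\lg\xi\le\mu_\gamma+6.5$. The left side increases for $\xi\ge5$.
At $\xi_0=\mu_\gamma+3\lg(\mu_\gamma+2)+17$ it exceeds $\mu_\gamma+7$, because
$\xi_0\le10(\mu_\gamma+2)$ and $3\lg10<10$. Thus $\xi<\xi_0$. \qed

\noindent{\bf Proof of Theorem \ref{thm:vol}:}
Let $g=h$, or in case (a) let $g$ be either $h$ or $\eta$. Theorem \ref{thm:M}
gives $h\le g\le\mu+2$. The upper bound, with $g$ in place of $h$, follows from
Lemma \ref{lem:upper}. The lower bound is negative if $g\le3$. Otherwise
$\mu\ge g-2\ge1$, and it follows from (\ref{eq:lower}), since $t-2\lg(t+2)$
increases for $t\ge1$. The comparison with $k+\lg\vol_k(V)$ follows from
(\ref{eq:two}) and $\vc(A)\ge k$. \qed

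\section{Networks on Arbitrary Graphs}\label{sec:5}

The networks of \cite{RV} are chains of levels, each with its own weights. We
now allow any acyclic arrangement, and we allow weights to be shared.

An {\em architecture\/} is a directed acyclic graph on units $1,\ldots,l$, in
which every unit has a path to the output unit $l$. Each unit $i$ carries
integers $\alpha_i,\beta_i\ge1$ and a set $W_i\subseteq\{1,\ldots,k\}$ of
weight indices. These sets may overlap or be empty, and their union is
$\{1,\ldots,k\}$.

In a network with this architecture, unit $l$ has one output $y$, and the other
units have any number of outputs. Each output of unit $i$ is a polynomial of
degree at most $\alpha_i$ in the weights indexed by $W_i$, and of degree at
most $\beta_i$ in the outputs of the predecessors of $i$. A unit without
predecessors reads the input $\x$ in their place. The input dimension is
unrestricted, and the network accepts when $y\ge0$.

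Let $D_i$ be the set of $a\in\N^k$ that vanish outside $W_i$ and have
coordinate sum at most $\alpha_i$. Define recursively
\begin{equation}\label{eq:rec}
A^{(i)}:=D_i+\underbrace{U_i+\cdots+U_i}_{\beta_i\text{ terms}},\qquad
U_i:=\{\bO\}\cup\bigcup_{j\to i}A^{(j)},
\end{equation}
and let $\eta$ be given by (\ref{eq:eta}) for $V=\conv(A^{(l)})$.

Call the architecture {\em graded\/} if, for each $i$, the product of the
$\beta_j$ over the units after $i$ on a path from $i$ to $l$ does not depend on
the path. In that case let $d_i$ be $\alpha_i$ times this product. When the
$W_i$ are also disjoint, we follow \cite{RV} and put
\[
k_i:=|W_i|,\quad d:=\sum_id_i,\quad v_i:=\frac{k_i}k,\quad
u_i:=\frac{d_i}d,\quad H(\vb|\ub):=\sum_iv_i\lg\frac{v_i}{u_i}.
\]
Let $G$ be the graph that joins two units when neither can be reached from the
other. Its K\"orner entropy, in the form given in \cite{CKLMS}, is
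\[
H(G,\vb):=\min_z\sum_iv_i\lg(1/z_i),
\]
where $z$ ranges over the convex hull of the indicator vectors of the
independent sets of $G$. Terms with $v_i=0$ are omitted.

\begin{theorem}\label{thm:net}
For every architecture, the largest VC-dimension of a network with that
architecture lies between $k(\eta-2\lg(\eta+2)-7)$ and
$k(\eta+\lg(\eta+2)+5)$. If the architecture is graded and the $W_i$ are
disjoint, then
\begin{equation}\label{eq:entropy}
\eta=\lg d-H(\vb|\ub)-H(G,\vb).
\end{equation}
\end{theorem}

\noindent{\bf Remark} For a chain, $G$ has no edges and $H(G,\vb)=0$. The bound
of \cite[Theorem 4]{RV} then reads $2k(\eta+\lg(4e))$. In general, the last
term of (\ref{eq:entropy}) measures the capacity lost by placing units side by
side. $\diamond$
\medskip

\noindent{\bf Proof of Theorem \ref{thm:net}:}
Sums and unions of down-closed sets are down-closed. So $A:=A^{(l)}$ is
down-closed, and it is admissible because it contains every $D_i$. By
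induction, the outputs of unit $i$ are supported in $A^{(i)}$. Thus no network
has VC-dimension greater than $\vc(A)$.

Conversely, let $f_1,\ldots,f_n$ be supported in $A$, and use $n$ inputs. We
claim that unit $i$ can compute $\w^a$ and $x_j\w^a$ for all $a\in A^{(i)}$ and
all $j$. This is clear if $i$ has no predecessor. Otherwise, let the
predecessors output all such functions. By (\ref{eq:rec}), $\w^a$ is a monomial
with exponent in $D_i$ times $\beta_i$ outputs of the form $\w^b$. Replacing
one of these by $x_j\w^b$ gives $x_j\w^a$. Linear combinations obey the same
degree bounds, so unit $l$ can output $\sum_jx_jf_j(\w)$. The largest
VC-dimension is therefore $\vc(A)$, and Theorem \ref{thm:vol}(a) gives the
bounds.

Now suppose the architecture is graded and the $W_i$ are disjoint. Let
$\Delta_i$ be the standard simplex in the coordinates $W_i$. Taking convex
hulls in (\ref{eq:rec}) shows, by induction, that $V$ is the convex hull of the
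polytopes $\sum_{i\in\pi}d_i\Delta_i$. Here $\pi$ runs over the paths from a
unit without predecessors to $l$. So $V$ is the union of the polytopes
$\sum_iz_id_i\Delta_i$, where $z$ runs over the convex combinations of the
indicator vectors of these paths. For fixed $z$, the maximum in (\ref{eq:eta})
is attained at $\lambda_j=z_id_i/k_i$ for $j\in W_i$. Hence
\[
\eta=\max_z\sum_iv_i\lg\frac{z_id_i}{v_i}
=\lg d-H(\vb|\ub)-\min_z\sum_iv_i\lg\frac1{z_i}.
\]
The independent sets of $G$ are exactly the subsets of the paths $\pi$, and the
last sum cannot increase when a coordinate of $z$ increases. So the minimum is
$H(G,\vb)$. \qed

\section{Numerical Example}\label{sec:6}

Take two parallel chains of $200$ units each, feeding an output unit that has
no weights and has $\beta=1$. Give every other unit $50$ weights of its own,
and let all $\alpha_i=1$. Thus $k=20000$. Let $\beta_i=2$ along the first chain
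and $\beta_i=1$ along the second.

The degrees $d_i$ are $2^{199},\ldots,2,1$ on the first chain, and they all
equal $1$ on the second. The optimal $z$ gives weight $\frac12$ to each chain,
so $H(G,\vb)=1$ and
\[
\eta=49.75+\lg400-1\approx57.39 .
\]
By Theorem \ref{thm:net}, the largest VC-dimension of such a network lies
between $38k$ and $69k$. To apply \cite[Theorem 4]{RV} instead, merge the two
units at each depth into one level of degree $2$, and absorb the output unit
into the last level. The resulting bound is
$2k(99.5+\lg200+\lg(4e))\approx221k$.

\section{Conclusions}\label{sec:7}

For the three classes in Theorem \ref{thm:M}, the logarithm of the Newton
volume is the leading term of the largest VC-dimension, for each set of
monomials separately. No bound that depends only on $A$ can improve the leading
term of (\ref{eq:RV}) there by more than the factor $2$. For arbitrary $A$, the
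quantity $\lg M(A)$ takes over this role when the relative margin is fixed and
positive.

We have not proved an upper bound in terms of $M(A)$ with this leading term for
arbitrary $A$ and $\gamma=0$. By (\ref{eq:upper}), a family of examples with
$\mu\to\infty$ that exceeded $\lg M(A)$ by a fixed factor greater than $1$
would need relative margins exponentially small in $\mu$. Whether such examples
exist is left open.

\end{document}
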